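# The Shortest Honest Confidence Intervals for Index-Based Treatment Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

An index-based allocation policy gives a fixed number of treatments to the agents with the lowest index. Boehmer et al. (2024) evaluate such a policy from a trial that runs it in one arm. Their confidence intervals have length $O(n^{-1/2})$ and are asymptotically correct at each fixed distribution. We determine what it costs to make such intervals *honest*, that is, valid at every sample size and for every distribution in a class. Under a known bound on the second moment, honest intervals need length of order $n^{-1/4}$ even at benign distributions, and this rate is attained. For bounded rewards, we find the exact asymptotic length of the shortest honest interval. It equals the efficient Wald length if and only if an explicit Gaussian inequality holds, and otherwise it can be larger by an arbitrary factor. Both costs disappear if the trial treats a vanishing fraction of additional agents, and we determine how many are needed.

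## 1 Introduction

Health and social programs often rank their beneficiaries and serve as many as the budget allows. To evaluate such a ranking, one can run it in one arm of a randomized control trial (RCT) and leave a second arm untreated (Mate et al., 2022). Boehmer et al. (2024) supplied the statistical theory for this design. They proved that their base, subgroup and hybrid estimators are asymptotically normal, and they observed that the subgroup estimator applies equally to this design and to a standard RCT that treats an entire arm.

These guarantees hold for a fixed distribution as the trial grows. For the mean of bounded observations, such a guarantee can be upgraded to finite-sample coverage without asymptotically lengthening the interval (Romano and Wolf, 2000). *We determine exactly when this upgrade is possible for index-based allocation, and what it costs when it is not.* The obstacle is that the policy's cutoff is random. Its expected effect therefore depends on agents just beyond the realized cutoff, and the trial treats none of them.

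In **Section 3**, we explain this obstacle and discuss earlier work. In **Section 4.1**, we consider rewards with a bounded $p$-th moment. The optimal honest length is of order $n^{-1/2+1/(2p)}$, and the number of additional treatments that restores length $n^{-1/2}$ has a sharp threshold of order $\sqrt{n\log n}$. In **Sections 4.2 and 4.3**, we consider bounded rewards and determine the optimal length including its constant. The lower bound covers every estimator and every form of covariate correction, and one procedure attains it at all regular distributions.

In **Section 5**, we work out an example. Take binary rewards with success probability $\rho$, a treatment fraction of $20\%$ and a confidence level of $95\%$. The length obtained by Boehmer et al. can be achieved honestly exactly when $\rho$ lies between about $0.18$ and $0.82$.

## 2 Preliminaries

An agent has covariates $\mathbf x$ in a standard Borel space, and rewards $R(0)$ without and $R(1)$ with treatment. Agents are i.i.d. from a distribution $P$. We fix an index function $\Upsilon$ and consider distributions under which $\Upsilon(\mathbf x)$ has a continuous distribution function $F$. The agent's quantile $U=F(\Upsilon(\mathbf x))$ is then uniform, though unobserved. Put
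$$\mu_a(u)=\mathbb E[R(a)\mid U=u],\qquad M_a(u)=\int_0^u\mu_a .$$

Fix a treatment fraction $\alpha\in(0,1)$, and let $k=\lceil\alpha n\rceil$, $s=\sqrt{\alpha(1-\alpha)}$ and $\gamma=\sqrt{1-\alpha}$. The policy selects the $k$ agents with the lowest index among $n$. The estimand $\tau_n(P)$, called $\tau^{\rm new}_{n,\alpha}$ by Boehmer et al., is the expected average of $R(1)-R(0)$ over the selected agents. An agent with quantile $u$ is selected with probability
$$e_n(u)=\Pr(\mathrm{Bin}(n-1,u)\le k-1)=\Pr(V_n>u),\qquad V_n\sim\mathrm{Beta}(k,n-k).$$
Hence
$$\tau_n(P)=\frac nk\int_0^1(\mu_1-\mu_0)\,e_n=\frac nk\,\mathbb E[M_1(V_n)-M_0(V_n)].\tag{1}$$
Its limit is $\tau^{\rm q}=\mathbb E[R(1)-R(0)\mid U\le\alpha]$.

**Statistics notation.** Let $N$ be standard normal with distribution function $\Phi=1-\bar\Phi$, and let $\psi(c)=\mathbb E(N-c)_+=\int_c^\infty\bar\Phi$. We fix $\beta\in(0,1/4)$ and put $z=\Phi^{-1}(1-\beta/2)$. Near the cutoff we use the coordinate
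$$u_n(y)=\alpha+sy/\sqrt n.$$
Define $N_n$ by $V_n=u_n(N_n)$. Then $N_n\to N$ in distribution, with bounded second moments.

For $2\le p<\infty$, let $\mathcal P_p$ contain the distributions with $\mathbb E|R(a)|^p\le1$ for $a=0,1$. Let $\mathcal P_\infty$ contain those with rewards in $[0,1]$. A sequence of possibly randomized closed intervals $C_n$ is **honest** on a class if
$$\Pr\nolimits_P(\tau_n(P)\in C_n)\ge1-\beta\quad\text{for all $n$ and all $P$ in the class.}$$
We write $|C_n|$ for the length of $C_n$.

## 3 Challenges and Previous Work

### 3.1 Previous Approaches and RCT Design

The trial has two independent arms of $n$ agents each. Nobody is treated in the control arm. In the policy arm, the $K\ge k$ agents with the lowest index are treated. We observe all covariates and realized rewards. The design of Boehmer et al. is $K=k$. Taking $K>k$ leaves the estimand unchanged, and we measure the additional treatments by
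$$d_n=\frac{K-k}{s\sqrt n}.$$

The subgroup estimator $\theta^{\rm SG}$ is the difference between the average rewards of the first $k$ agents of the two arms. Its asymptotic normality follows from Imai and Li (2022) under third moments, and from Boehmer et al. under second moments. Both results assume that the treatment effect is continuous at the cutoff.

Mate et al. (2023) reduce variance by reshuffling agents between arms. Li and Imai (2023) give confidence bands that are uniform in $\alpha$. Efficient estimators under capacity constraints, in designs with overlap, are given by Luedtke and van der Laan (2016) and Munro (2025). None of these works provides finite-sample coverage for $\tau_n$.

### 3.2 Shortcomings and Challenges

Let $U_{(K)}$ be the largest quantile of a treated agent. Our lower bounds start from the following fact.

**Observation 3.1.** *Suppose $P'$ arises from $P$ by changing $R(1)$ only for agents with $U>u$. Then trials under $P$ and $P'$ can be coupled so that their data coincide whenever $U_{(K)}\le u$.*

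For $K=k$ and $u=u_n(c)$, this event has probability about $\Phi(c)$. By (1), however, the changed agents carry a share of order $n^{-1/2}$ of the estimand. This is the same order as the sampling error.

Abrupt changes of $\mu_1$ are natural when indices are computed from clusters of agents, as in Mate et al. (2022). Assuming mere continuity does not remove the problem: a jump is a total-variation limit of steep ramps, and coverage at a fixed $n$ passes to such limits.

### 3.3 Work on Honest Intervals

Some known bound on the rewards is necessary for honest inference (Bahadur and Savage, 1956). For bounded means, honest intervals of asymptotic Wald length were constructed by Romano and Wolf (2000), whose length criterion we adopt. Later constructions include Austern and Mackey (2022), Ming et al. (2026), and Martinez-Taboada and Ramdas (2026). For average treatment effects, Sandoval et al. (2026) match the effective sample size of asymptotic intervals. We show that the analogue of the Romano–Wolf theorem holds in the present design on only part of the parameter space.

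We borrow several ideas. The two-point bound on length at a fixed distribution follows Low (1997); see also Armstrong and Kolesár (2021). The averaging over local alternatives is the argument behind the Hájek–Le Cam convolution theorem (van der Vaart, 1998, Chapter 8). Our covariate correction is the usual efficient one (Hahn, 1998), and partial sums of rewards sorted by an index go back to Bhattacharya (1974).

## 4 Methodology

This section states the results and describes the ideas. Full proofs are in the appendix.

### 4.1 Inference under a Moment Bound

**Theorem 4.1.** *Let $2\le p<\infty$, $a_n=n^{-1/2+1/(2p)}$ and $d_n=O(\sqrt{\log n})$. There is a constant $A=A(\alpha,\beta)$ such that the following holds.*

1. *If $C_n$ is honest on $\mathcal P_p$, then for every $P\in\mathcal P_p$ with $\mathbb E|R(1)|^p<1$ there is $c>0$ with*
$$\liminf_n\Pr\nolimits_P\big(|C_n|\ge c\,a_n\bar\Phi(d_n+A)\big)\ge1-3\beta .$$
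2. *There is an explicit $C_n$, honest on $\mathcal P_p$, such that*
$$\mathbb E_P|C_n|=O\big(n^{-1/2}+a_n\bar\Phi(d_n-A)\big)$$
*at every $P\in\mathcal P_p$ for which $\mathbb E[\,|R(0)|+|R(1)|\mid U]$ is bounded.*

For the lower bound, we raise $R(1)$ by order $n^{1/(2p)}$ on a window of width of order $n^{-1/2}$ just beyond the treated agents. For the upper bound, we bracket the observed part of (1) by partial sums and bound the rest by Hölder's inequality.

**The original design.** For $K=k$, the optimal length is of order $n^{-1/4}$ with second moments and $n^{-1/3}$ with third moments. This holds even if the actual rewards are bounded and independent of the index.

**RCT design.** Suppose that
$$K-k\sim\eta\sqrt{\alpha(1-\alpha)\,n\log n\,/\,p}.$$
Then $a_n\bar\Phi(d_n\pm A)=n^{-1/2+(1-\eta^2)/(2p)+o(1)}$. Honest intervals of length $O(n^{-1/2})$ therefore exist if $\eta>1$ and do not exist if $\eta<1$. In particular, the policy-arm design and the standard RCT are polynomially far apart for honest inference, although $\theta^{\rm SG}$ has the same distribution in both.

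### 4.2 A Gaussian Benchmark

We now turn to bounded rewards. Let $I=\mathbf 1\{U\le\alpha\}$. Call $P\in\mathcal P_\infty$ **regular** if both of the following hold:

- For $a=0,1$, we have $|\mu_a(u)-\rho_a|=O(|u-\alpha|^\epsilon)$ for some $\rho_a\in[0,1]$ and some $\epsilon>0$.
- The rewards are noisy: $\mathbb E\big[(\operatorname{Var}(R(1)\mid\mathbf x)+\operatorname{Var}(R(0)\mid\mathbf x))I\big]>0$.

For regular $P$, define
$$Y_a=(R(a)-\rho_a)I,\qquad \nu=\tfrac12\mathbb E[Y_1+Y_0\mid\mathbf x],\qquad f_1=Y_1-\nu,\qquad f_0=\nu-Y_0,\tag{2}$$
$$\sigma^2=\frac{\operatorname{Var}f_1+\operatorname{Var}f_0}{\alpha},\qquad \kappa=\frac\gamma2(\rho_1-\rho_0-\tau^{\rm q}).$$
With $\nu$ replaced by $0$, $\sigma^2$ is the asymptotic variance of $\sqrt k(\theta^{\rm SG}-\tau_n)$ found in the appendix of Boehmer et al. Subtracting $\nu$ lowers it by $2\operatorname{Var}(\nu)/\alpha$. We call $2z\sigma/\sqrt k$ the **Wald length**.

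Let $(G,Z_1,Z_0)$ be centered normal, where $Z_1,Z_0$ are independent and standard, $\operatorname{Var}G=\sigma^2$, and $\operatorname{Cov}(G,Z_a)=\kappa$. Put $D=Z_1-Z_0$. A **rule** is a measurable real function $b=b(D,\xi)$, with $\xi$ an independent uniform variable. For $d\ge0$, define
$$\operatorname{miss}(w,b)=\sup_{c\in\mathbb R,\ r\in[0,1]}\Pr\Big(Z_1+d<c,\ \ \big|G+b-\gamma(r-\rho_1)\psi(c)\big|>w\Big),\tag{3}$$
$$W_d(P)=\inf\{w\ge 0:\ \operatorname{miss}(w,b)\le\beta\text{ for some rule }b\}.$$

Here $G$ represents the error of an efficient estimator, and $Z_1,Z_0$ represent the cutoffs of the two arms. Their difference $D$ is observable, so the interval may be recentered by $b$. An adversary changes $\mu_1$ from $\rho_1$ to $r$ beyond position $c$. This moves the target by $\gamma(r-\rho_1)\psi(c)$ and goes unnoticed when $Z_1+d<c$.

### 4.3 Inference for Bounded Rewards

**Theorem 4.2.** *Let $d_n\to d\in[0,\infty)$.*

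1. *If $C_n$ is honest on $\mathcal P_\infty$ and $\sqrt k\,|C_n|\le2w+o_P(1)$ at a regular $P$, then $w\ge W_d(P)$.*
2. *There is one sequence $C_n$, honest on $\mathcal P_\infty$, such that $\sqrt k\,|C_n|\to2W_d(P)$ in probability at every regular $P$.*

The lower bound combines smooth local perturbations of $P$ with a hidden jump. For the upper bound, we test whether the mean reward is flat near the cutoff and report $[-1,1]$ if the test fails. We then show that every sequence of distributions, on the event that it passes the test, behaves like one of the jumps in (3).

The resulting interval is randomized, and the sample size from which it becomes informative is not explicit. Its role is to show that the lower bound is exact.

**Corollary 4.3.** *Let $P$ be regular, and put $\lambda=\gamma\max(\rho_1,1-\rho_1)/\sigma$.*

1. *We have*
$$\max\Big\{z\sigma,\ \tfrac\gamma2\psi\big(d+\Phi^{-1}(2\beta)\big)\Big\}\le W_d(P)\le z\sigma+\gamma\psi\big(d+\Phi^{-1}(\beta)\big).$$
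2. *The Wald length is honestly attainable, meaning $W_d(P)=z\sigma$, if and only if $\operatorname{miss}(z\sigma,0)\le\beta$. This holds for all sufficiently large $d$.*
3. *If $\kappa=0$, this condition is equivalent to $\lambda\le\lambda_d$, where*
$$\lambda_d=\inf_{y>\Phi^{-1}(\beta)}\frac{Q^{-1}(\beta/\Phi(y))}{\psi(y+d)}\in(0,\infty)\tag{4}$$
*and $Q(x)=\Pr(|N-x|>z)$ for $x\ge0$.*

**Why there is a threshold.** A hidden jump moves the target, which lowers coverage. But the jump may also be seen, in which case the interval can widen and cover for sure. When the noise is large relative to the range of the rewards, the second effect outweighs the first for every jump. When the noise is small, it does not. Indeed, by Part 1, $W_0(P)/(z\sigma)\to\infty$ as $\sigma\to0$.

## 5 Example

Let $R(0)$ and $R(1)$ be Bernoulli$(\rho)$ with $0<\rho<1$, independent of the covariates. Then $\nu=0$, $\kappa=0$ and $\sigma^2=2\rho(1-\rho)$, so the subgroup interval has exactly the Wald length. By Corollary 4.3, some honest interval matches this length if and only if
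$$\min(\rho,1-\rho)\ge\frac{1-\alpha}{1-\alpha+2\lambda_d^2}.$$
The table gives rounded numerical values of (4) for $\beta=0.05$. The second and fourth columns use $\alpha=0.2$ and $n=5000$, the defaults in the experiments of Boehmer et al., so that $k=1000$.

| $d$ | Additional treatments $ds\sqrt n$ | $\lambda_d$ | Threshold for $\min(\rho,1-\rho)$ |
|---|---|---|---|
| 0 | 0 | 1.35 | 0.18 |
| 1 | 28 | 3.53 | 0.031 |
| 2 | 57 | 13.3 | 0.0023 |

At $\rho=0.01$ and $d=0$, Part 1 gives $W_0\ge0.59$, whereas $z\sigma<0.28$. In the original design, honesty then more than doubles the asymptotic length.

## A Additional Material for Section 4.1

Put $B=\sqrt{96/\beta}$ and $A=B/s$. Cramér's moderate deviation theorem for binomial tails gives, for each fixed $L$,
$$e_n(u_n(y))=(1+o(1))\,\bar\Phi(y)\quad\text{uniformly for }|y|\le L\sqrt{\log n}.\tag{5}$$

### A.1 Lower Bound

Let $\epsilon=1-\|R(1)\|_p>0$ and $y=d_n+\Phi^{-1}(1-\beta)$. Obtain $P'$ from $P$ by adding $\epsilon(\sqrt n/s)^{1/p}$ to $R(1)$ whenever $u_n(y)<U\le u_n(y+1)$. The added variable has $L^p$ norm $\epsilon$, so $P'\in\mathcal P_p$. Since $y+1\le d_n+A$, (1) and (5) give
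$$\tau_n(P')-\tau_n(P)\ge\epsilon\,(s/\sqrt n)^{1-1/p}\,e_n(u_n(y+1))\ge c\,a_n\bar\Phi(d_n+A)$$
for some $c>0$ and all large $n$.

By Observation 3.1, the two trials produce the same interval with probability at least $\Pr(\mathrm{Bin}(n,u_n(y))\ge K)$, which tends to $1-\beta$. Each trial misses its own estimand with probability at most $\beta$. So $C_n$ contains both estimands with probability at least $1-3\beta-o(1)$. ∎

### A.2 Upper Bound

Let $u^*=u_n(d_n-A)$, so that $nu^*+B\sqrt n\le K$. For the finitely many $n$ with $u^*<0$ or $k=n$, report $\mathbb R$.

Split both rewards into their positive and negative parts. By (1), $k\tau_n$ is a signed sum of four terms $n\mathbb E M(V_n)$, where $M(u)=\mathbb E[Y\mathbf 1\{U\le u\}]$, $Y\ge0$ and $\|Y\|_p\le1$. Each $Y$ is observed for the first $K$ agents of one arm. For $x\le K$, let $S(x)$ be the sum of $Y$ over the first $\lfloor x\rfloor$ agents of that arm, with $S(x)=0$ for $x<1$.

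Symmetrization, followed by Doob's inequality along the sorted sample, gives
$$\mathbb E\sup_u\Big|\sum_iY_i\mathbf 1\{U_i\le u\}-nM(u)\Big|^2\le16\,n\,\mathbb EY^2\le16n.$$
Apply this to the four variables $Y$, and to $Y\equiv1$ in each arm. With probability at least $1-96/B^2=1-\beta$, all six suprema are at most $B\sqrt n$. On this event, monotonicity of $S$ gives
$$S(nu-B\sqrt n)-B\sqrt n\le nM(u)\le S(nu+B\sqrt n)+B\sqrt n\qquad\text{for }u\le u^*.$$

Let $V^*=\min(V_n,u^*)$ and $p'=p/(p-1)$. By Hölder's inequality,
$$0\le\mathbb EM(V_n)-\mathbb EM(V^*)\le\Delta_n:=\Big(\int_{u^*}^1e_n^{p'}\Big)^{1/p'}.$$
Thus $n\mathbb EM(V_n)$ lies in
$$\Big[\,\mathbb E_VS(nV^*-B\sqrt n)-B\sqrt n,\ \ \mathbb E_VS(nV^*+B\sqrt n)+B\sqrt n+n\Delta_n\Big],$$
where $\mathbb E_V$ integrates over $V_n$ with the data held fixed. Adding the four intervals with their signs and dividing by $k$ gives an honest $C_n$.

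The two values of $S$ differ by at most $2B\sqrt n+1$ summands. If $\mathbb E[Y\mid U]$ is bounded, each summand has bounded expectation. Hence $\mathbb E|C_n|=O(n^{-1/2}+\Delta_n)$.

To bound $\Delta_n$, use (5) with a large $L$, and monotonicity of $e_n$ beyond that range:
$$\Delta_n^{p'}\le\frac{2s}{\sqrt n}\int_{d_n-A}^\infty\bar\Phi^{p'}+O(n^{-2}).$$
For $c\ge-A$ we have $\int_c^\infty\bar\Phi^{p'}\le\bar\Phi(c)^{p'-1}\psi(c)=O(\bar\Phi(c)^{p'})$. Therefore $\Delta_n=O(a_n\bar\Phi(d_n-A)+n^{-1})$. ∎

## B Additional Material for Sections 4.2 and 4.3: The Gaussian Problem

We need (3) for a slightly more general parameter $\omega=(\sigma^2,\kappa_1,\kappa_0,\rho_1)$, where $\kappa_a=\operatorname{Cov}(G,Z_a)$. Let $\Omega$ be the set of such parameters with $\sigma^2>\kappa_1^2+\kappa_0^2$ and $\rho_1\in[0,1]$. We fix $d$ and write $\operatorname{miss}(w,b;\omega)$ and $W(\omega)$.

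**Lemma B.1.** *The function $\operatorname{miss}(w,b;\omega)$ is continuous in $(w,\omega)\in[0,\infty)\times\Omega$, uniformly in $b$. The infimum $m(w;\omega)=\inf_b\operatorname{miss}(w,b;\omega)$ is attained, and it can be approached by continuous rules. It decreases strictly from $1$ to $0$ as $w$ grows. Consequently, $W(\omega)$ is the unique root of $m(w;\omega)=\beta$, and $W$ is continuous.*

*Proof.* Given $(Z_1,Z_0,\xi)$, the variable $G$ has a positive, bounded density. So a change of size $\epsilon$ in $w$, or in the shift $t=\gamma(r-\rho_1)\psi(c)$, changes each probability in (3) by $O(\epsilon)$. A change in $\rho_1$ has a uniformly small effect on $t$ for $c\ge c_0$, while the terms with $c<c_0$ are at most $\Phi(c_0)$. A change in the covariance matrix costs at most the total variation distance between the two normal laws. This proves continuity. The same density bound shows that approximating $b$ in probability by continuous functions approximates $\operatorname{miss}(w,b)$.

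Next take a minimizing sequence of rules $b_i$. Along a subsequence, $(D,b_i)$ converges weakly in $\mathbb R\times[-\infty,\infty]$. The residual of $(G,Z_1)$ after regression on $D$ is independent of $(D,b_i)$. Hence the convergence is joint with $(G,Z_1)$, and the limit is given by a rule with extended real values. The events in (3) are open, so this rule is optimal by the portmanteau theorem. Replacing infinite values by $0$ only shrinks these events.

Now let $b$ be optimal at $w$, and let $w'>w$. The probability in (3) extends continuously to $(c,r)\in[-\infty,\infty]\times[0,1]$, with $\psi(\infty)=0$ and value $0$ at $c=-\infty$. Its maximum for $w'$ is positive, so it is attained at some $c>-\infty$. At that point the probability for $w$ is strictly larger. Thus $m(w')<m(w)$.

Finally, $m(0)=1$, and the rule $b=0$ shows that $m(w)\to0$ as $w\to\infty$. ∎

*Proof of Corollary 4.3.* For regular $P$ we have $\sigma^2>2\kappa^2$, as shown at the start of Appendix C.

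Since $\kappa_1=\kappa_0$, the variable $G$ is independent of $(D,\xi)$. Letting $c\to\infty$ in (3) gives
$$\operatorname{miss}(w,b)\ge\Pr(|G+b|>w)\ge\Pr(|G|>w).$$
For $w>0$, the last inequality is strict unless $b=0$ almost surely. So $W_d\ge z\sigma$. Because an optimal rule exists, equality holds if and only if $\operatorname{miss}(z\sigma,0)\le\beta$.

If $\gamma\psi(c)>2w$, an interval of half-width $w$ misses at least one of the shifts for $r=0$ and $r=1$. Then $\Phi(c-d)\le2\operatorname{miss}(w,b)$, which gives the second lower bound in Part 1.

Put $c_0=d+\Phi^{-1}(\beta)$. The terms of (3) with $c\le c_0$ are at most $\beta$, and all others have $|t|\le\gamma\psi(c_0)$. Taking $b=0$ gives the upper bound in Part 1.

Since $Q'(0)=0$ and $|Q''|<1/2$, we have $Q(x)\le\beta+x^2/4$. Also $\operatorname{Var}(G\mid Z_1)\ge\sigma^2/2$, so $\Pr(|G-t|>z\sigma\mid Z_1)\ge\beta_0:=2\bar\Phi(\sqrt2z)$. Therefore
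$$\Pr(Z_1+d<c,\ |G-t|>z\sigma)\le\beta+\tfrac14\lambda^2\psi(c)^2-\beta_0\bar\Phi(c).$$
For $c>c_0$, the Cauchy–Schwarz inequality gives $\psi(c)^2\le\bar\Phi(c)\,\mathbb E(N-c_0)_+^2$. Hence $\operatorname{miss}(z\sigma,0)\le\beta$ whenever $\lambda^2\,\mathbb E(N-c_0)_+^2\le4\beta_0$. This holds for large $d$, which completes Part 2.

If $\kappa=0$, then $G$ is independent of $Z_1$. The condition becomes $\Phi(c-d)\,Q(\lambda\psi(c))\le\beta$ for all $c$, which is $\lambda\le\lambda_d$. The previous paragraph shows that $\lambda_d>0$. ∎

## C Additional Material for Section 4.3: Lower Bound

Call the policy arm "arm 1" and the control arm "arm 0", and let $\sum^a$ denote a sum over arm $a$. The data are a function of the larger sample that records $(\mathbf x,R(a))$ for every agent of arm $a$. Define
$$G_n=\frac1{\sqrt{\alpha n}}\sum_{a=0,1}\sum\nolimits^a(f_a-\mathbb Ef_a),\qquad Z_{a,n}=-\frac1{s\sqrt n}\sum\nolimits^a(I-\alpha),\tag{6}$$
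and put $\bar Z_n=(Z_{1,n}+Z_{0,n})/2$ and $D_n=Z_{1,n}-Z_{0,n}$.

Let $P$ be regular. We have $\mathbb E[f_1\mid\mathbf x]=\mathbb E[f_0\mid\mathbf x]=\frac12\mathbb E[Y_1-Y_0\mid\mathbf x]$ and $f_aI=f_a$. It follows that
$$\operatorname{Var}G_n=\sigma^2,\qquad\operatorname{Cov}(G_n,Z_{a,n})=-\frac{(1-\alpha)\mathbb Ef_a}{s\sqrt\alpha}=\kappa.$$
By the noise condition, $G_n$ has a nonzero component orthogonal to all functions of the covariates. Hence $\omega(P):=(\sigma^2,\kappa,\kappa,\rho_1)$ lies in $\Omega$. In particular, the covariance matrix $\Sigma$ of $(G_n,\bar Z_n)$ is invertible. This pair is uncorrelated with $D_n$.

**Step 1: Smooth perturbations.** Fix $h\in\mathbb R^2$, put $v=\Sigma^{-1}h$, and define
$$\ell_a=v_1\frac{f_a-\mathbb Ef_a}{\sqrt\alpha}-v_2\frac{I-\alpha}{2s}.$$
Tilt the law of $(\mathbf x,R(a))$ by the density $1+\ell_a/\sqrt n$, which is positive for large $n$. Since $\mathbb E[\ell_1\mid\mathbf x]=\mathbb E[\ell_0\mid\mathbf x]$, the two tilted laws have the same covariate marginal. They are therefore marginals of some $P'_n\in\mathcal P_\infty$. The log-likelihood ratio of the larger sample is
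$$v_1G_n+v_2\bar Z_n-\tfrac12v^\top\Sigma v+o_P(1).\tag{7}$$
Moreover, $h=\Sigma v$ reads
$$\sqrt\alpha\,h_1=\mathbb E[\ell_1Y_1]-\mathbb E[\ell_0Y_0],\qquad sh_2=-\mathbb E[\ell_aI]\quad(a=0,1).\tag{8}$$

Let primes denote quantities under $P_n'$. The new quantile $U'$ is an increasing function of $U$, with $U'=U+O(n^{-1/2})$. By (8), $I=\mathbf 1\{U'\le u_n(-h_2)\}$. The tilt changes conditional means by $O(n^{-1/2})$, so $\mu_a'(u_n(y))\to\rho_a$ locally uniformly in $y$. Using uniform integrability of $N_n$,
$$\begin{aligned}
\mathbb EM_a'(V_n)&=\mathbb E'[R(a)I]+\frac s{\sqrt n}\,\mathbb E\int_{-h_2}^{N_n}\mu_a'(u_n(y))\,dy\\
&=M_a(\alpha)+\frac{\mathbb E[\ell_aR(a)I]+s\rho_ah_2+o(1)}{\sqrt n}
=M_a(\alpha)+\frac{\mathbb E[\ell_aY_a]+o(1)}{\sqrt n}.
\end{aligned}$$
Comparing with $h=0$ and using (1) and (8), we get $\sqrt k(\tau_n(P'_n)-\tau_n(P))\to h_1$.

**Step 2: A hidden jump.** Fix $c\in\mathbb R$ and $r\in[0,1]$. Obtain $P_n''\in\mathcal P_\infty$ from $P'_n$ by setting $R(1)=r$ whenever $U'>u_n(c)$. By (1),
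$$\sqrt k\big(\tau_n(P''_n)-\tau_n(P'_n)\big)=s\sqrt{\tfrac nk}\;\mathbb E\int_c^{\max(N_n,c)}\big(r-\mu'_1(u_n(y))\big)\,dy\ \longrightarrow\ t:=\gamma(r-\rho_1)\psi(c).$$
Under $P'_n$, the number of policy-arm agents with $U'\le u_n(c)$ is
$$\sum\nolimits^1I+s\sqrt n\,(c+h_2)+O_P(n^{1/4}).$$
The jump is hidden when this number is at least $K$, that is, when $Z_{1,n}-h_2+d\le c+o_P(1)$.

**Step 3: Passing to the limit.** Let $X_n$ be $\sqrt k$ times the difference between the midpoint of $C_n$ and $\tau_n(P)$, with $X_n=0$ if there is no midpoint. Along a subsequence, $(X_n,G_n,\bar Z_n,D_n)$ converges weakly under $P$, with the first coordinate in $[-\infty,\infty]$. Write the limit of $X_n$ as $G+B((G,\bar Z),D,\xi)$ for a measurable function $B$.

We use Le Cam's first and third lemmas (van der Vaart, 1998, Lemma 6.4 and Theorem 6.6). They state that if a statistic and the likelihood ratio converge jointly to $(T,L)$ with $\mathbb EL=1$, then the alternatives are contiguous, and under them the statistic converges to the law $\mathbb E[L\,\mathbf 1\{T\in\cdot\}]$.

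By (7), passing from $P$ to $P'_n$ therefore shifts $(G,\bar Z)$ by $h$, and leaves the law of $D$ and the function $B$ unchanged. By contiguity, $\sqrt k|C_n|\le2w+o_P(1)$ also holds under $P'_n$. Now combine honesty at $P''_n$ with Observation 3.1, Steps 1 and 2, and the portmanteau theorem. For all $h$, $c$ and $r$, this gives
$$\Pr\Big(Z_1+d<c,\ \big|G+B\big((G,\bar Z)+h,D,\xi\big)-t\big|>w\Big)\le\beta.\tag{9}$$
Replacing infinite values of $B$ by $0$ preserves (9).

**Step 4: Averaging.** Let $H$ be independent and uniform on $[-L,L]^2$, and use (9) with $h=H$. Given $(G,\bar Z)$, the laws of $(G,\bar Z)+H$ and $H$ are within total variation distance $(|G|+|\bar Z|)/(2L)$.

Since $(H,\xi)$ can be generated from one uniform variable, $b=B(H,D,\xi)$ is a rule. It satisfies $\operatorname{miss}(w,b)\le\beta+O(1/L)$. Letting $L\to\infty$ gives $m(w;\omega(P))\le\beta$, so $w\ge W_d(P)$ by Lemma B.1. ∎

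## D Additional Material for Section 4.3: Upper Bound

Throughout, $P_n$ is an arbitrary sequence in $\mathcal P_\infty$. All population quantities and stochastic order symbols refer to $P_n$. Extend $\mu_a$ by zero outside $[0,1]$, and put
$$J=\lceil\log n\rceil,\qquad g_{a,n}(y)=\int_0^y\mu_a(u_n(y'))\,dy'.$$
The functions $g_{a,n}$ are nondecreasing and 1-Lipschitz.

### D.1 Partial Sums near the Cutoff

Let $S_a(l)$ be the sum of $R(a)$ over the first $l$ agents of arm $a$. It is observed for $a=0$, and for $a=1$ when $l\le K$. Define $\hat D$ so that exactly $k+s\sqrt n\hat D$ control agents have an index below the $k$-th lowest index of the policy arm.

**Lemma D.1.** *With probability tending to one, $\hat D=D_n+O(n^{-1/6})$ and, uniformly for $|l-k|\le2Js\sqrt n$,*
$$S_a(l)=\sum\nolimits^aR(a)I+s\sqrt n\;g_{a,n}\Big(Z_{a,n}+\frac{l-k}{s\sqrt n}\Big)+O(n^{1/3}).$$

*Proof.* Let $Y\in\{1,R(a)\}$ and $u\in[u_n(-4J),u_n(4J)]$. The sum $\sum^aY(\mathbf 1\{U\le u\}-I)$ has bounded summands and variance $O(J\sqrt n)$. By Bernstein's inequality, it deviates from its mean by more than $n^{1/3}$ with probability at most $2\exp(-cn^{1/6}/J)$, for a constant $c>0$. A union bound over a grid of mesh $1/n$, together with monotonicity in $u$, shows that with probability tending to one all these deviations are $O(n^{1/3})$. Also $|Z_{a,n}|\le J$ with probability tending to one.

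Taking $Y=1$ shows that the $l$-th smallest quantile in arm $a$ is
$$u_n\big(Z_{a,n}+(l-k)/(s\sqrt n)\big)+O(n^{-2/3}).$$
Substituting this into the bound for $Y=R(a)$ gives the formula for $S_a(l)$. Substituting the $k$-th quantile of arm 1 into the bound for $Y=1$ in arm 0 gives the formula for $\hat D$. ∎

### D.2 Testing for Flatness

Form blocks of $\lfloor s\sqrt n/J\rfloor$ consecutive ranks. In the policy arm, take $J^2$ consecutive blocks ending at rank $K$. In the control arm, take $2J^2$ consecutive blocks centered at rank $k$. The data **pass** if, within each arm, the average rewards of the blocks differ by at most $1/J$. Let $\hat\rho_a$ be the mean of the block averages in arm $a$.

By Lemma D.1, each block average is within $O(Jn^{-1/6})$ of the average slope of $g_{a,n}$ on the corresponding interval. Hence, at a fixed regular $P$, the data pass with probability tending to one, and $\hat\rho_a\to\rho_a$ in probability.

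**Lemma D.2.** *Every subsequence has a further subsequence along which one of the following holds. Either the probability of passing tends to zero, or there are $\rho_0,\rho_1,r\in[0,1]$ and $c\in(-\infty,\infty]$ such that, on the event of passing,*
$$\hat\rho_a=\rho_a+o_P(1),\qquad Z_{1,n}+d\le c+o_P(1),$$
$$\sqrt k(\theta^{\rm SG}-\tau_n)=\frac{\sum^1(Y_1-\mathbb EY_1)-\sum^0(Y_0-\mathbb EY_0)}{\sqrt{\alpha n}}-\gamma(r-\rho_1)\psi(c)+o_P(1),$$
*where $Y_a=(R(a)-\rho_a)I$.*

*Proof.* By the Arzelà–Ascoli theorem, we may assume that $g_{a,n}\to g_a$ locally uniformly. On passing, outside an event of vanishing probability,
$$|g_{a,n}(y)-g_{a,n}(y')-\hat\rho_a(y-y')|\le2(|y-y'|+1)/J.\tag{10}$$
For $a=1$ this holds on $[Z_{1,n}+d_n-J/2,\ Z_{1,n}+d_n]$, and for $a=0$ it holds on $[Z_{0,n}-J/2,\ Z_{0,n}+J/2]$. Indeed, each complete block has average slope within $2/J$ of $\hat\rho_a$, and each of the two incomplete blocks contributes at most $1/J$.

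Let $c=\sup\{y:\ g_1\text{ is affine on }(-\infty,y]\}$. For any real $c'>c$, the graph of $g_1$ over $(-\infty,c']$ contains three non-collinear points. As $Z_{1,n}$ is tight, (10) implies that
$$\Pr(\text{pass},\ Z_{1,n}+d_n\ge c')\to0.$$
In particular, the probability of passing vanishes if $c=-\infty$. By the same argument, it vanishes unless $g_0$ is affine on $\mathbb R$.

In the remaining case, $g_0(y)=\rho_0y$, and $g_1(y)=g^*+\rho_1y$ for $y\le c$, with constants $\rho_0,\rho_1\in[0,1]$ and $g^*$. Applying (10) on a fixed unit interval far to the left, and using tightness again, gives $\hat\rho_a=\rho_a+o_P(1)$ on passing. Since $0\le g_1'\le1$,
$$\mathbb Eg_1(N)=g^*+\int_c^\infty(g_1'-\rho_1)\,\bar\Phi=g^*+(r-\rho_1)\psi(c)\quad\text{for some }r\in[0,1].$$

We have $n\mathbb EM_a(V_n)=nM_a(\alpha)+s\sqrt n\,\mathbb Eg_{a,n}(N_n)$, and $\mathbb Eg_{a,n}(N_n)\to\mathbb Eg_a(N)$. So Lemma D.1 yields
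$$S_a(k)-n\mathbb EM_a(V_n)=\sum\nolimits^a\big(R(a)I-M_a(\alpha)\big)+s\sqrt n\big(g_a(Z_{a,n})-\mathbb Eg_a(N)\big)+o_P(\sqrt n).$$
On passing, $Z_{1,n}\le c+o_P(1)$, and so $g_1(Z_{1,n})=g^*+\rho_1Z_{1,n}+o_P(1)$. Substitute $s\sqrt nZ_{a,n}=-\sum^a(I-\alpha)$, subtract the two arms, and divide by $\sqrt k$. ∎

### D.3 Covariate Correction

Let $\mathcal A$ be a finite measurable partition of the covariate space, and let $q\in[0,1]^2$. In (2), replace $\rho_a$ by $q_a$, and condition on the cell of $\mathbf x$ instead of on $\mathbf x$. Call the resulting correction $\nu^q$. Let $\omega(P,\mathcal A,q)$ consist of $q_1$ and the variance and covariances of the resulting statistics (6).

To estimate these quantities, replace $I$ by the indicator of being among the first $k$ agents of one's arm. This gives observable variables $\hat Y_a$. On each cell, let $\hat\nu^q$ be their average over the agents of both arms in the cell, or $0$ if there are none. Let $\hat\omega(q)$ use the corresponding sample variances and covariances.

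**Lemma D.3.** *For fixed $\mathcal A$, uniformly in $q$,*
$$\Big(\sum\nolimits^1-\sum\nolimits^0\Big)(\hat\nu^q-\nu^q)=o_P(\sqrt n),\qquad\hat\omega(q)-\omega(P_n,\mathcal A,q)=o_P(1).$$

*Proof.* The two indicators differ for $O_P(\sqrt n)$ agents. Consider a cell of probability $\pi$. It contains $2n\pi+O_P(\sqrt n)$ agents. The sum of $Y_a-\nu^q$ over these agents has mean zero and is affine in $q$, so it is $O_P(\sqrt n)$ uniformly in $q$.

It follows that $\pi|\hat\nu^q-\nu^q|=O_P(n^{-1/2})$ on the cell. As $|\hat\nu^q-\nu^q|\le2$, we get $\sqrt\pi\,|\hat\nu^q-\nu^q|=O_P(n^{-1/4})$. The counts of the two arms in the cell differ by $O_P(\sqrt{n\pi})$, which proves the first claim.

The same bounds show that the estimated $f_a$ and $I$ approach the true ones in empirical mean square. All these variables are bounded, so Chebyshev's inequality gives the second claim. ∎

Our estimator is
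$$\hat\theta=\theta^{\rm SG}-\frac1k\Big(\sum\nolimits^1-\sum\nolimits^0\Big)\hat\nu^{\hat\rho},$$
and we put $\hat\omega=\hat\omega(\hat\rho)$. The function $\nu^q$ is Lipschitz in $q$. Thus, in the second case of Lemma D.2 and on passing,
$$\sqrt k(\hat\theta-\tau_n)=G_n-\gamma(r-\rho_1)\psi(c)+o_P(1),\qquad\hat\omega=\omega(P_n,\mathcal A,\rho)+o_P(1),\tag{11}$$
where $G_n$ is formed from $(P_n,\mathcal A,\rho)$.

### D.4 Assembling the Interval

Choose nested finite partitions $\mathcal A_j$ that generate the Borel sets of the covariate space. Let $\Omega_j\subset\Omega$ be the compact set defined by $\sigma^2\le j$ and $\sigma^2-\kappa_1^2-\kappa_0^2\ge1/j$.

**The interval at stage $j$.** By Lemma B.1, every point of $\Omega_j$ has a neighborhood and a continuous rule $b$ such that $\operatorname{miss}(W(\omega)+1/j,b;\omega)$ stays below some constant less than $\beta$ on that neighborhood. By compactness, there are finitely many continuous rules $b_i$, a continuous partition of unity $(\chi_i)$ on $\Omega_j$, and $\epsilon_j>0$ such that
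$$\chi_i(\omega)>0\quad\Longrightarrow\quad\operatorname{miss}(W(\omega)+1/j,\,b_i;\,\omega)\le\beta-\epsilon_j.\tag{12}$$

Compute $\hat\theta$ and $\hat\omega$ using $\mathcal A_j$. If the data do not pass, or if $\hat\omega\notin\Omega_j$, set $C_{n,j}=[-1,1]$, which always covers. Otherwise, draw $i$ with probability $\chi_i(\hat\omega)$, and let $C_{n,j}$ have endpoints
$$\hat\theta+\frac{b_i(\hat D,\xi)\pm\big(W(\hat\omega)+1/j\big)}{\sqrt k}.$$

**Coverage.** Fix $j$, and consider any sequence $P_n$ and a subsequence as in Lemma D.2. In the first case of that lemma, the probability of missing tends to zero.

In the second case, pass to a further subsequence along which $\omega(P_n,\mathcal A_j,\rho)$ converges to some $\omega$. If $\omega\notin\Omega_j$, the probability of missing again tends to zero, by (11). If $\omega\in\Omega_j$, the central limit theorem for bounded triangular arrays gives $(G_n,Z_{1,n},Z_{0,n})\to(G,Z_1,Z_0)$ with parameter $\omega$. By (11), Lemmas D.1 and D.2, and continuity of $\chi_i$, $b_i$ and $W$, the upper limit of the probability of missing is at most
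$$\sum_i\chi_i(\omega)\Pr\Big(Z_1+d\le c,\ \big|G+b_i(D,\xi)-\gamma(r-\rho_1)\psi(c)\big|\ge W(\omega)+1/j\Big).$$
The boundaries of these events have probability zero, and $c=\infty$ is a limit of terms in (3). So (12) bounds the sum by $\beta-\epsilon_j$.

Since $P_n$ was arbitrary, there is $n_j$ such that $C_{n,j}$ has coverage at least $1-\beta$ for all $n\ge n_j$ and all $P\in\mathcal P_\infty$. By Lemma D.3, we may also require that for these $n$ and $P$,
$$\Pr\nolimits_P\Big(\sup_q\|\hat\omega(q)-\omega(P,\mathcal A_j,q)\|>1/j\Big)\le1/j.\tag{13}$$
Take the $n_j$ strictly increasing. Set $C_n=C_{n,j}$ for $n_j\le n<n_{j+1}$, and $C_n=[-1,1]$ for $n<n_1$. This sequence is honest.

**Length.** Let $P$ be regular. The data pass with probability tending to one, and $\hat\rho\to\rho$. By martingale convergence, conditional expectations given $\mathcal A_j$ converge in $L^2$ to those given $\mathbf x$. Together with (13), this gives $\hat\omega\to\omega(P)$ in probability. A fixed neighborhood of $\omega(P)$ in $\Omega$ lies in $\Omega_j$ for all large $j$. Continuity of $W$ now yields $\sqrt k\,|C_n|\to2W_d(P)$ in probability. ∎
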